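# On the Uniform Power of Divergence based Tests of Simple Multinomial Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $S$-divergence test of Ghosh, Basu and Pardo (2015) has one tuning parameter for its estimator and two, $\gamma$ and $\lambda$, for its divergence. Its first order theory gives $\gamma$ a minor role and $\lambda$ none. We ask what these two parameters contribute in the saturated multinomial model, where the estimator is always the empirical distribution. For every $(\gamma,\lambda)$ we find the exact order of the $L_1$ distance $\rho$ that the test detects from $n$ observations, uniformly over nulls on $k$ cells. For $\lambda$ in an explicit interval and $n\ge k$,
$$\rho^2\asymp k^{\max(\gamma,1/2)}/n+(k/n)^{1+\gamma}.$$
We also find the exact cost of gross error contamination. The likelihood ratio, Pearson and $L_2$ tests do no better than the rate of estimation, whereas $\gamma=1/2$ is minimax rate optimal once $n\ge k^2$. Every regular homogeneous divergence is matched or beaten by an $S$-divergence, so none improves this threshold. An explicit inhomogeneous divergence, free of $n$ and $k$, lowers it to $n\ge k^{3/2}$.

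## 1. Introduction

A simple hypothesis is often tested by computing a divergence between the fitted and the hypothesized distribution. Pearson's test and the likelihood ratio test (LRT) for multinomial data are of this form, as are all the power divergence tests of Cressie and Read (1984). Basu et al. (2013) obtained robust tests from the density power divergence (DPD) of Basu et al. (1998). Ghosh, Basu and Pardo (2015) enlarged that class to the $S$-divergence test (SDT), with statistic $2nS_{(\gamma,\lambda)}(f_{\hat\theta_\beta},f_{\theta_0})$. Here $\hat\theta_\beta$ is the minimum DPD estimator and $S_{(\gamma,\lambda)}$ is the divergence of Ghosh et al. (2017).

In their theory the estimator does nearly all the work. The null limit, the contiguous power, the influence functions and the chi-square inflation factor are free of $\lambda$. For a scalar parameter, $\gamma$ only rescales the limit. The recommended region $\gamma\in[0.3,0.5]$, $\lambda\in[-0.5,0]$ comes from tying $\gamma$ to $\beta$ and from simulations. Later work treats composite hypotheses (Ghosh and Basu, 2016), breakdown of the corresponding estimators (Roy et al., 2023), and divergence tests at a fixed null and a fixed alternative (Harsha et al., 2024).

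What, then, does the choice of the divergence buy? The question can be isolated in the saturated multinomial model, since there $\hat\theta_\beta$ is the vector of relative frequencies for every $\beta$. We measure a test by the smallest $L_1$ distance $\rho$ that it reliably detects, whatever the null distribution on $k$ cells.

Over all tests, the best order is $\rho^2\asymp\sqrt k/n$ (Paninski, 2008; Valiant and Valiant, 2017). The best order at each individual null is also known; see Zhang (2026) and the references there. The optimal procedures are built for the purpose. They subtract a bias term, as in Zelterman (1987), truncate or regularize the weights (Balakrishnan and Wasserman, 2019; Kim, 2020), or split the cells (Diakonikolas and Kane, 2016).

Less is known about unmodified divergences. The empirical $L_1$ distance is optimal at the uniform null (Diakonikolas et al., 2018). At other nulls, Haberman (1988) showed that small expected counts can bias Pearson's test, and Perkins et al. (2011) argued for the $L_2$ distance instead. Balakrishnan and Wasserman (2018) point out that none of the traditional tests is minimax. To our knowledge, the exact worst case rates of the SDT have not been found, nor has it been decided whether any single divergence attains the minimax rate uniformly over nulls.

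We settle both points. The two ends of the family, $\gamma=0$ and $\gamma=1$, give at best $\rho^2\asymp k/n$, which is the rate of estimating the whole distribution. The interior is strictly better, and for $0<\gamma\le1/2$ it attains the minimax rate when $n$ exceeds an explicit power of $k$. No condition on the expected counts is needed. The parameter $\lambda$ produces three sharp transitions. Our lower bound turns Haberman's bias phenomenon into a rate, and it applies to a wide class of homogeneous divergences.

Section 2 defines the separation radius. Section 3 proves the general lower bound, and Section 4 determines the radius of the SDT. Section 5 draws conclusions for the tuning parameters. Section 6 goes beyond homogeneity, and Section 7 concludes. The standard probabilistic facts (P1)–(P4) that we use are stated in the Appendix.

## 2. The SDT in the Saturated Model and its Separation Radius

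Let $p$ be a probability vector with positive entries. We observe multinomial counts $N_i$ from $n$ trials with probability vector $q$ on the same cells, and we test $H_0:q=p$. A function $\phi(x,y)\ge0$ gives the statistic
$$T=\sum_i\phi(N_i/n,\,p_i).$$

For $\gamma\in[0,1]$ and $\lambda\in\mathbb R$, put $A=1+\lambda(1-\gamma)$ and $B=\gamma-\lambda(1-\gamma)$, so that $A+B=1+\gamma$. The $S$-divergence corresponds to
$$\phi(x,y)=\frac{y^{1+\gamma}}A-\frac{1+\gamma}{AB}\,y^Bx^A+\frac{x^{1+\gamma}}B, \tag{1}$$
with limits taken when $AB=0$ or $x=0$. The minimum DPD estimator over the closed simplex is $(N_i/n)$, so the SDT statistic is $2nT$ for every $\beta$.

Fix $\alpha\in(0,1/2)$. For $0\le\epsilon<1$, let $\mathcal U_\epsilon(q)$ consist of all $(1-\epsilon)q+\epsilon h$, where $h$ is a probability vector on the same cells. The *radius at $p$* is the infimum of the $\rho\ge0$ for which some critical value $t\le\infty$ satisfies

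- $P_g(T>t)\le\alpha$ for all $g\in\mathcal U_\epsilon(p)$;
- $P_g(T>t)\ge1-\alpha$ for all $g\in\mathcal U_\epsilon(q)$ and all $q$ with $\|q-p\|_1>\rho$.

Thus the test is given its exact critical value, which for $\epsilon=0$ is a quantile of the null distribution.

The *separation radius* $\rho_\phi(n,k,\epsilon)$ is the supremum of these radii over all $p$ with at most $k$ cells. It is nondecreasing in $k$ and $\epsilon$. It is at most $2$, and the value $2$ means that there is no guarantee at all. We omit $\epsilon$ when it is zero, and we write $\rho_{\gamma,\lambda}$ for the SDT.

Throughout, $n\ge1$ and $k\ge3$. Positive constants $c,C$, and those implicit in $\asymp$, $\lesssim$ and $\gtrsim$, depend only on $\alpha$ and the divergence. Further dependence is shown by a subscript.

Our lower bounds rest on the following observation. For any $t_0$, any $g\in\mathcal U_\epsilon(p)$ and any $q$,
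$$P_g(T\ge t_0)>\alpha\ \text{ and }\ P_q(T<t_0)>\alpha\quad\Longrightarrow\quad\rho_\phi(n,k,\epsilon)\ge\|q-p\|_1. \tag{2}$$
Indeed, the first inequality forces $t\ge t_0$, and the power at $q$ is then below $1-\alpha$. Randomizing at the critical value would not change this.

We write $\mu_i=np_i$ for the null expected counts and $\nu_i$ for the true ones. The variable $X_\nu$ is binomial with $n$ trials and mean $\nu$, and $\|\cdot\|_2$ is the $L_2$ norm of a random variable. We put $\phi^+(x,y)=\phi(x,y)1\{x>y\}$ and $\phi^-=\phi-\phi^+$. Functions of one variable are split in the same way at their minimum.

## 3. A Lower Bound for Homogeneous Divergences

We call a divergence *regular homogeneous* if $\phi(x,y)=y^r\psi(x/y)$ for some real $r$, where $\psi$ satisfies the following conditions.

- **(H1)** The function $\psi:[0,\infty)\to[0,\infty)$ is nonincreasing on $[0,1]$, nondecreasing on $[1,\infty)$, and bounded by a polynomial.
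- **(H2)** For some $c_\psi,s>0$, we have $\psi(1+t)=c_\psi|t|^s+O(|t|^{s+1})$ for $t$ in a neighbourhood of $0$.

Its *index* is $\kappa=r-s/2$. Smooth Csiszár divergences with $\psi(0)<\infty$, $\psi''(1)>0$ and polynomial growth have index $0$. The weighted distances $|x-y|^s/y^u$ have index $s/2-u$. We shall see that (1) has index $\gamma$ when $A>0$.

In Sections 3 and 4 we multiply $T$ by $n^r$, so that $T=\sum_i\phi(N_i,\mu_i)$. By (H1) and (H2) there is $m\ge s+1$ such that, for $\mu\ge1$, $x\ge0$ and $z=(x-\mu)/\sqrt\mu$,
$$\big|\phi(x,\mu)-c_\psi\mu^\kappa|z|^s\big|\le C\mu^{\kappa-1/2}\big(|z|^{s+1}+|z|^m\big). \tag{3}$$

### 3.1 The response of the statistic to small departures

The first lemma bounds the signal produced by a balanced perturbation.

**Lemma 3.1.** *Consider a block of $2\ell$ cells with common null mean $\mu\in[1,n/2]$, and let $U$ be its contribution to $T$. Let $0\le\tau\le1$. Suppose that $q$ gives half of these cells the mean $\mu+\tau\sqrt\mu$ and the other half the mean $\mu-\tau\sqrt\mu$. Then*
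$$|E_qU-E_pU|\le C\ell\mu^\kappa\tau^2,\qquad \operatorname{Var}_pU+\operatorname{Var}_qU\le C\ell\mu^{2\kappa}.$$
*If the block has null probability at least $1/2$, then $\|q-p\|_1^2\ge\tau^2/(4\mu)$.*

*Proof.* By (3) and (P1), $E\phi(X_\nu,\mu)^2\le C\mu^{2\kappa}$ whenever $|\nu-\mu|\le\sqrt\mu$. With (P2), this gives the variance bound.

Let $\Lambda$ be the likelihood ratio of the equal mixture of the laws of $X_{\mu\pm\tau\sqrt\mu}$ with respect to the law of $X_\mu$. With $u=\tau^2/(n-\mu)\le1$, direct computation gives
$$E(\Lambda-1)^2=\tfrac12\{(1+u)^n+(1-u)^n\}-1\le\cosh(2\tau^2)-1\le C\tau^4.$$
Since $E_qU-E_pU=2\ell\,E[(\Lambda-1)\phi(X_\mu,\mu)]$, the Cauchy–Schwarz inequality gives the bound on the means. Finally, $\|q-p\|_1\ge(2\ell\mu/n)\,\tau/\sqrt\mu$. ∎

The second lemma will let us lower the mean of $T$ by moving mass among cells with bounded expected counts. Let $Y_\nu$ be Poisson with mean $\nu$, and put
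$$b(\mu)=\frac{\partial}{\partial\nu}E\phi(Y_\nu,\mu)\Big|_{\nu=\mu}=\frac1\mu E\big[(Y_\mu-\mu)\phi(Y_\mu,\mu)\big].$$

**Lemma 3.2.** *If $\kappa<1$, then $b$ is not constant on $(0,\infty)$.*

*Proof.* Since $E(Y_\mu-\mu)=0$,
$$\mu^{1-r}b(\mu)=\sum_{j\ge1}P(Y_\mu=j)\,(j-\mu)\,\{\psi(j/\mu)-\psi(0)\}.$$
Suppose that $\psi(t)>\psi(0)$ for some $t>1$. Then all terms are positive at $\mu=1/t$. Otherwise all terms are nonpositive for $\mu<1$. In that case the first term is negative for $\mu$ close to $1$, because $\psi(0)>0=\psi(1+)$. So $b$ is not identically zero.

Now let $\mu\to\infty$ through the integers, and put $Z=(Y_\mu-\mu)/\sqrt\mu$. By (3) and (P1),
$$b(\mu)=c_\psi\mu^{\kappa-1/2}(s+1)\int_0^\infty z^s\{P(Z>z)-P(Z<-z)\}\,dz+O(\mu^{\kappa-1}).$$
The difference in braces is $O(\mu^{-1/2})$ by (P3). It is also $O(e^{-z})$, since $Ee^{\pm Z}\le e$. Splitting the integral at $z=\log\mu$ gives $b(\mu)=O(\mu^{\kappa-1}(\log\mu)^{s+1})\to0$. ∎

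### 3.2 The lower bound

**Theorem 3.3.** *Let $\phi$ be regular homogeneous with index $\kappa$, and let $\gamma$ be the point of $[0,1]$ nearest to $\kappa$. Then*
$$\rho_\phi^2(n,k)\gtrsim\min\Big\{1,\ \frac{k^{\max(\gamma,1/2)}}n+\Big(\frac kn\Big)^{1+\gamma}\Big\}.$$

*Proof.* By (P4), $\rho_\phi^2\gtrsim\min(1,\sqrt k/n)$. This proves the theorem when $\min(n,k)$ is below any given constant. By monotonicity in $k$, we may therefore assume that $k$ is large and $k\le n$.

*Step 1: if $\kappa>1/2$, then $\rho_\phi^2\gtrsim k^\gamma/n$.* Put $\ell=\lfloor k/4\rfloor$. Let $p$ have one cell of probability $1/2$ and a block of $2\ell$ cells of mean $\mu=n/(4\ell)$. Obtain $q$ by perturbing the block as in Lemma 3.1, with $\tau^2=c_0\ell^{\gamma-1}$ and $c_0\le1$.

Write $T=H+U$, where $H$ comes from the heavy cell. The law of $H$ is the same under $p$ and $q$. By (3) and the central limit theorem, $H/n^\kappa$ converges in law to a positive multiple of $|Z|^s$, with $Z$ standard normal. Fix $\alpha'\in(\alpha,1/2)$. There are then $h_1<h_2$ such that, for large $n$,
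$$P(H\le h_1n^\kappa)>\alpha',\qquad P(H\ge h_2n^\kappa)>\alpha'.$$

By Lemma 3.1, $|E_qU-E_pU|\le Cc_0n^\kappa$, and the standard deviation of $U$ is at most $C\ell^{1/2-\kappa}n^\kappa$ under either law. So, for small $c_0$ and large $k$, the event $|U-E_pU|\ge(h_2-h_1)n^\kappa/2$ has probability below $\alpha'-\alpha$ under either law. Hence (2) applies with $g=p$ and $t_0=E_pU+(h_1+h_2)n^\kappa/2$. It gives
$$\rho_\phi^2\ge\tau^2/(4\mu)=c_0\ell^\gamma/n.$$
This completes the proof when $\kappa\ge1$, since $(k/n)^2\le k/n$.

*Step 2: if $\kappa<1$, then $\rho_\phi^2\gtrsim(k/n)^{1+\gamma}$.* By Lemma 3.2, choose $\mu',\mu''>0$ with $b(\mu')>b(\mu'')$. For a small fixed $d\in(0,\mu')$,
$$E\phi(Y_{\mu'-d},\mu')+E\phi(Y_{\mu''+d},\mu'')-E\phi(Y_{\mu'},\mu')-E\phi(Y_{\mu''},\mu'')=-3c_1<0.$$
By Poisson convergence and uniform integrability, the same expression with binomial variables is at most $-2c_1$ for large $n$.

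Put $\ell=\lfloor k/\max\{4,2(\mu'+\mu'')\}\rfloor$. Let $p$ have $\ell$ cells of mean $\mu'$, $\ell$ cells of mean $\mu''$, and a block of $2\ell$ equal cells carrying the remaining mass. The block has probability at least $1/2$, and its cells have mean $\mu\ge1$ with $\mu\asymp n/k$.

To obtain $q$, change the means $\mu'$ and $\mu''$ to $\mu'-d$ and $\mu''+d$, and perturb the block with $\tau^2=c_0\mu^{-\gamma}$. Since $\kappa\le\gamma$, Lemma 3.1 and (P2) give, for small $c_0$,
$$E_qT\le E_pT-c_1\ell,\qquad\operatorname{Var}_pT+\operatorname{Var}_qT\le C\ell\mu^{2\gamma}.$$

Suppose that $\mu^\gamma\le c_2\sqrt\ell$, with $c_2$ small. By Chebyshev's inequality, (2) applies with $g=p$ and $t_0=E_pT-c_1\ell/2$. Thus $\rho_\phi^2\ge c_0\mu^{-1-\gamma}/4\asymp(k/n)^{1+\gamma}$. If instead $\mu^\gamma>c_2\sqrt\ell$, then $(k/n)^{1+\gamma}\lesssim\mu^{-1}\ell^{-1/2}\asymp\sqrt k/n$, and (P4) suffices. ∎

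## 4. Power and Robustness of the SDT

Let $A>0$. Then (1) equals $y^{1+\gamma}\psi(x/y)$, where $\psi$ is continuous on $[0,\infty)$, smooth on $(0,\infty)$, and satisfies
$$\psi(0)=\frac1A,\qquad\psi(1)=0,\qquad\psi'(t)=(1+\gamma)\,t^{A-1}\int_1^tu^{B-1}\,du.$$
In particular, $\psi''(1)=1+\gamma$. As $t\to\infty$, $\psi(t)$ is asymptotic to a positive multiple of
$$t^{1+\gamma}\ \ (B>0),\qquad t^{1+\gamma}\log t\ \ (B=0),\qquad t^{1+\gamma-B}\ \ (B<0). \tag{4}$$
So the divergence is regular homogeneous with index $\gamma$.

It also follows that $\psi(t)\ge c(t-1)^2(1+t)^{\gamma-1}$ for all $t\ge0$. Let $I$ be any set of cells, and let $x_i\ge0$ with $\sum x_i\le n$. The Cauchy–Schwarz inequality and the bound $\sum(x_i+\mu_i)^{1-\gamma}\le(2n)^{1-\gamma}k^\gamma$ give
$$\sum_{i\in I}\phi(x_i,\mu_i)\ge\frac c{n^{1-\gamma}k^\gamma}\Big(\sum_{i\in I}|x_i-\mu_i|\Big)^2. \tag{5}$$

### 4.1 Cells with expected count at least one

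A cell with null mean $\mu$ can contribute order $\mu^\gamma$ to $T$ under the null. Part (b) below shows that an alternative can nevertheless lower its expected contribution by only a constant.

**Lemma 4.1.** *Let $A>0$ and $\eta>0$. For all $1\le\mu\le n$ and $0\le\nu\le n$:*

*(a) $\|\phi^\pm(X_\nu,\mu)-\phi^\pm(\nu,\mu)\|_2\le\eta\,\phi(\nu,\mu)+C_\eta\mu^\gamma$;*

*(b) $|E\phi(X_\nu,\mu)-E\phi(X_\mu,\mu)-\phi(\nu,\mu)|\le\eta\,\phi(\nu,\mu)+C_\eta$.*

*Proof.* Put $v=\nu/\mu$ and $m=\max(4,A)$.

(a) By (4), $\psi^+(vw)/\psi(v)\to1$ as $v\to\infty$ and $w\to1$. This ratio is at most $C(1+w^m)$ for $v\ge2$ and $w\ge0$. If $v\to\infty$, then $\nu\to\infty$, so by (P1) $X_\nu/\nu\to1$ in probability with bounded moments of all orders. Hence $\psi^+(X_\nu/\mu)/\psi(v)\to1$ in $L_2$, uniformly in $n$ and $\mu$. Also $\psi^-\le1/A$, while $\psi(v)\to\infty$. Thus (a) holds for $v$ larger than some $V=V_\eta$.

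For $v\le V$ and $u\ge0$, we claim that
$$|\psi^\pm(u)-\psi^\pm(v)|\le\eta\psi(v)+C_\eta\big(|u-v|^2+|u-v|^m\big).$$
There are three cases.

- If $u,v\in[1/2,3/2]$, the left side is at most $C(|v-1|+|u-v|)|u-v|$. The claim follows because $\psi(v)\ge c(v-1)^2$.
- Suppose that the first case fails and $|u-v|\le\delta\le1/4$. Then $|v-1|\ge1/4$, so $\psi(v)\ge c$. Uniform continuity on $[0,V+1]$ gives the claim for a small $\delta=\delta_\eta$.
- If $|u-v|>\delta$, the left side is at most $C_\eta|u-v|^m$, by (4).

Now set $u=X_\nu/\mu$, multiply by $\mu^{1+\gamma}$, and use (P1) with $\nu\le V\mu$.

(b) Applying (a) at $\nu$ and at $\mu$, with $\eta/4$ in place of $\eta$, bounds the left side by $\frac\eta2\phi(\nu,\mu)+C_\eta\mu^\gamma$. If $|v-1|>1/4$, then $\phi(\nu,\mu)\ge c\mu^{1+\gamma}$, and (b) follows.

Let $|v-1|\le1/4$. The cubic Taylor polynomial of $\psi$ at $v$ has error at most $C(|u-v|^4+|u-v|^m)$ for all $u\ge0$. By (P1) and the bound $|E(X_\nu-\nu)^3|\le\nu$,
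$$E\psi(X_\nu/\mu)=\psi(v)+\frac{h(v)}\mu+O(\mu^{-2}),\qquad h(v)=\frac12\psi''(v)\,v\Big(1-\frac{v\mu}n\Big).$$
The function $h$ is Lipschitz on $[3/4,5/4]$, uniformly in $n$ and $\mu$. Subtracting the same expansion at $v=1$, we bound the left side of (b) by
$$C\mu^\gamma|v-1|+C\mu^{\gamma-1}\le\eta c\,\mu^{1+\gamma}(v-1)^2+C_\eta\mu^{\gamma-1}\le\eta\,\phi(\nu,\mu)+C_\eta.\qquad∎$$

Call a cell *large* if $\mu_i\ge1$ and *small* otherwise. Let $T_1$ and $T_0$ be the contributions of the large and the small cells to $T$. Put
$$D(g)=\sum_{\mu_i\ge1}\phi(ng_i,\mu_i),\qquad R=k+n^\gamma k^{\max(0,\,1/2-\gamma)}.$$
Note that
$$\frac{k^\gamma R}{n^{1+\gamma}}=\frac{k^{\max(\gamma,1/2)}}n+\Big(\frac kn\Big)^{1+\gamma}. \tag{6}$$

**Corollary 4.2.** *Let $A>0$ and $\eta>0$. Under any $g$, with probability at least $1-\eta$,*
$$\tfrac12D(g)-C_\eta R\le T_1-E_pT_1\le\tfrac32D(g)+C_\eta R.$$

*Proof.* Lemma 4.1(b) gives $|E_gT_1-E_pT_1-D(g)|\le D(g)/4+Ck$. We have $\sum\mu_i^{2\gamma}\le n^{2\gamma}k^{\max(0,1-2\gamma)}\le R^2$. So Lemma 4.1(a) and (P2) give $\operatorname{Var}_gT_1\le8\zeta^2D(g)^2+C_\zeta R^2$ for every $\zeta>0$. Take $\zeta$ small and apply Chebyshev's inequality. ∎

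### 4.2 The separation radius with and without contamination

**Theorem 4.3.** *Let $\gamma\in[0,1]$ and $\lambda\in\mathbb R$.*

*(i) If $A>0$, then*
$$\rho_{\gamma,\lambda}^2(n,k)\asymp\min\Big\{1,\ \frac{k^{\max(\gamma,1/2)}}n+\frac{k^{\gamma+\max(1,-B)}}{n^{1+\gamma}}\Big\}.$$

*(ii) If $A>0$ and $B>0$, then, uniformly in $\epsilon$,*
$$\rho_{\gamma,\lambda}^2(n,k,\epsilon)\asymp\min\Big\{1,\ \frac{k^{\max(\gamma,1/2)}}n+\Big(\frac kn\Big)^{1+\gamma}+k^\gamma\epsilon^{1+\gamma}\Big\}.$$

*(iii) If $A\le0$, then $\rho_{\gamma,\lambda}(n,k)=2$.*

*(iv) If $B\le0$ and $(1-\epsilon)^n<1-\alpha$, then $\rho_{\gamma,\lambda}(n,k,\epsilon)=2$.*

*Proof.* We prove (i) and (ii) together, taking $\epsilon=0$ unless $B>0$. Put
$$B^*=\max(1,-B),\qquad K=R+k^{B^*}+(n\epsilon)^{1+\gamma}.$$
By (6), the claim is that $\rho_{\gamma,\lambda}^2\asymp\min(1,k^\gamma K/n^{1+\gamma})$.

*Step 1: the critical value.* Let $g\in\mathcal U_\epsilon(p)$, so that $\sum|\nu_i-\mu_i|\le2n\epsilon$.

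Suppose first that $B>0$. Then $\psi(t)\le C|t-1|^{1+\gamma}$, so $\phi(x,y)\le C|x-y|^{1+\gamma}$ and $D(g)\le C(n\epsilon)^{1+\gamma}$. A small cell satisfies
$$E_g\phi(N_i,\mu_i)\le C(1+\nu_i^{1+\gamma})\le C(1+|\nu_i-\mu_i|^{1+\gamma}).$$
Hence $E_gT_0\le CK$.

Suppose next that $B\le0$, so that $g=p$ and $D(g)=0$. With probability at least $1-\alpha/4$, all cells with $\mu_i<\alpha/(4k)$ are empty. The empty small cells contribute at most $k/A$ in total. For $x\ge1>\mu_i$, (4) gives $\phi(x,\mu_i)\le Cx^{1+\gamma+B^*}\mu_i^{-B^*}$. Moreover, $E_pN_i^j\le C_j\mu_i$ for $j\ge1$ and $\mu_i<1$. So a cell with $\alpha/(4k)\le\mu_i<1$ satisfies
$$E_p\big[\phi(N_i,\mu_i)1\{N_i\ge1\}\big]\le C\mu_i^{1-B^*}\le Ck^{B^*-1}.$$

In both cases, Markov's inequality gives $T_0\le CK$ with probability at least $1-\alpha/2$. By Corollary 4.2, the critical value $t=E_pT_1+C_1K$ has level $\alpha$ for a suitable $C_1$.

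*Step 2: the power.* Let $\rho^2=C_2k^\gamma K/n^{1+\gamma}$, with $C_2$ large. We may assume that $\rho<2$. Then $k\le n$, and hence $\rho\ge\sqrt{C_2}\max(k/n,\epsilon)$. If $\|q-p\|_1>\rho$ and $g\in\mathcal U_\epsilon(q)$, it follows that $\sum|\nu_i-\mu_i|\ge n\rho/2$.

If the large cells account for at least $n\rho/4$ of this sum, (5) gives $D(g)\ge cC_2K$. By Corollary 4.2, $T\ge T_1>t$ with probability at least $1-\alpha$.

Otherwise, the total count in the small cells is binomial with mean at least $n\rho/4-k$. Since $n\rho\ge\sqrt{C_2}\,k$, Chebyshev's inequality gives $\sum_{\mu_i<1}|N_i-\mu_i|\ge n\rho/8$ with probability at least $1-\alpha/2$. On that event, $T_0\ge cC_2K$ by (5). By Corollary 4.2, $T_1\ge E_pT_1-CR$ with probability at least $1-\alpha/2$. Again $T>t$ with probability at least $1-\alpha$. This proves the upper bounds.

*Step 3: the lower bounds.* Theorem 3.3 accounts for the term $R$ in $K$. It remains to prove that $\rho_{\gamma,\lambda}^2\gtrsim\min(1,k^\gamma J/n^{1+\gamma})$ in two cases:

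- (a) $J=k^{-B}$, with $B<-1$;
- (b) $J=(n\epsilon)^{1+\gamma}$, with $B>0$.

By Theorem 3.3, we may assume that $n\ge2k$ and $J\ge C_3R$, with $C_3$ as large as we please.

Put $\ell=\lfloor k/3\rfloor$. The null will have some exceptional cells, of total expected count at most one. The remaining mass is spread equally over $2\ell$ cells, which are then large and have mean of order $n/k$. Obtain $q$ by multiplying half of these $2\ell$ probabilities by $1+\delta$ and the other half by $1-\delta$, where
$$\delta^2=\min(1,\ c_0k^\gamma J/n^{1+\gamma}).$$
Then $\|q-p\|_1\ge\delta/2$. Since $\psi(1\pm\delta)\le C\delta^2$, we also have $D(q)\le Cc_0J$.

In case (a), take $\ell$ equal exceptional cells of total probability $1-2^{-1/n}$. Each has mean $\mu_0\le(\log2)/\ell$. Under both $p$ and $q$ they are all empty with probability exactly $1/2$, and then $T_0\le1/A$. If they are not all empty, (4) gives $T_0\ge\phi(1,\mu_0)\ge c\mu_0^B\ge c_1J$. Put $g=p$.

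In case (b), take one exceptional cell of mean $1$, so that $T_0=0$. Let $g\in\mathcal U_\epsilon(p)$ place all the contamination on this cell. For large $C_3$ we have $n\epsilon\ge2$, so $D(g)\ge\psi(n\epsilon)\ge2c_1J$.

In either case, Corollary 4.2 with $\eta<1/2-\alpha$ yields
$$P_g(T\ge E_pT_1+c_1J-CR)>\alpha,\qquad P_q(T\le E_pT_1+Cc_0J+CR)>\alpha.$$
For small $c_0$ and large $C_3$, (2) gives $\rho_{\gamma,\lambda}\ge\delta/2$. This proves (i) and (ii).

*Step 4: parts (iii) and (iv).* If $A\le0$, an empty cell makes $T$ infinite. Take $p=(\eta,1-\eta)$. As $\eta\to0$, we have $P_p(T=\infty)\to1$, so eventually $t=\infty$ and the test never rejects. The alternative $(1,0)$ is at distance $2(1-\eta)$, which proves (iii).

For (iv), take $p=(\zeta,\eta,1-\eta-\zeta)$ and $q=(0,1,0)$, and let $g$ contaminate the first cell of $p$. Then $P_g(N_1\ge1)\ge1-(1-\epsilon)^n>\alpha$. As $\zeta\to0$, on this event $T\ge\phi(1,n\zeta)\to\infty$, by (4). Under $q$, the statistic is a constant that stays bounded as $\zeta\to0$. So (2) gives $\rho_{\gamma,\lambda}\ge2(1-\eta)$ for every $\eta\in(0,1)$. ∎

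## 5. Consequences for the Tuning Parameters

Table 1 lists some cases of Theorem 4.3(i).

**Table 1.** Order of $\rho^2$ for $n\ge k$, without contamination.

| Test | Parameters | Order of $\rho^2$ |
|---|---|---|
| Power divergence, including Hellinger, LRT and Pearson | $\gamma=0$, $-1<\lambda\le1$ | $k/n$ |
| Power divergence beyond Pearson | $\gamma=0$, $\lambda>1$ | $\min(1,k^\lambda/n)$ |
| DPD | $\gamma=1/3$, $\lambda=0$ | $\sqrt k/n+(k/n)^{4/3}$ |
| DPD | $\gamma=1/2$, $\lambda=0$ | $\sqrt k/n+(k/n)^{3/2}$ |
| Squared $L_2$ distance | $\gamma=1$ | $k/n$ |

**Corollary 5.1.** *(i) For every regular homogeneous $\phi$ there is $\gamma\in[0,1]$ such that $\rho_{\gamma,\lambda}(n,k)\lesssim\rho_\phi(n,k)$ for all $n$ and $k$. Any $\lambda$ with $A>0$ and $B\ge-1$ will do.*

*(ii) Let $A>0$ and $B\ge-1$, and let $k\to\infty$ with $n\ge k$. The SDT attains the minimax order $\rho^2\asymp\sqrt k/n$ if and only if $0<\gamma\le1/2$ and $k^{1+1/(2\gamma)}=O(n)$.*

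*(iii) Let $n=\lceil k^a\rceil$ with $a>1$, and put $\gamma^*=\max(1/2,1/a)$. The smallest order of $\rho^2$ among regular homogeneous divergences is $k^{\gamma^*}/n$. The SDT with $\gamma=\gamma^*$, $A>0$ and $B\ge-1$ attains it. If $a\le2$, no divergence of another index does.*

*Proof.* Parts (i) and (ii) are read off from Theorems 3.3 and 4.3(i). For (iii), Theorem 3.3 bounds $n\rho_\phi^2$ below by a multiple of $k$ to the power
$$\max\{1/2,\ \gamma,\ 1-(a-1)\gamma\},$$
and Theorem 4.3(i) shows that the SDT attains this order. The minimum of the exponent over $\gamma\in[0,1]$ is $\gamma^*$. It is reached at $\gamma=\gamma^*$, and only there when $a\le2$. ∎

In this asymptotic sense the best choice is
$$\gamma=\max\Big(\frac12,\ \frac{\log k}{\log n}\Big).$$
The proof of Theorem 3.3 explains the compromise. If $\gamma$ is too small, a change in the sparse cells can cancel the evidence from the other cells. If $\gamma$ is too large, that evidence is lost in the noise of one heavy cell.

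The parameter $\lambda$ matters through three thresholds. Let $\gamma<1$.

- For $\lambda\le-1/(1-\gamma)$, the test has no uniform power.
- For $\lambda\ge\gamma/(1-\gamma)$, contamination of order $1/n$ destroys its uniform power. The LRT lies on this boundary.
- For $\lambda>(1+\gamma)/(1-\gamma)$, the rate deteriorates even without contamination.

Strictly between the first two thresholds, $\lambda$ affects only constants. The rectangle recommended by Ghosh, Basu and Pardo (2015) lies in this range. Each of its members is minimax rate optimal for $n\ge k^{8/3}$, and its upper edge $\gamma=1/2$ is the largest value for which such optimality is possible.

**Remark 5.1.** The empirical $L_1$ distance has index $1/2$. Although it is optimal at the uniform null, Theorem 3.3 shows that it is not minimax rate optimal over all nulls when $k\le n=o(k^2)$.

**Remark 5.2.** The quadratic approximation of the $S$-divergence has weights $p_i^{\gamma-1}$. At $\gamma=1/3$ these are the weights of the bias corrected statistic of Valiant and Valiant (2017), who first showed the value of weights between Pearson's and the Euclidean ones. The term $(k/n)^{1+\gamma}$ in our rates comes from the uncorrected bias.

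## 6. An Extension: Beyond Homogeneous Divergences

The threshold $n\asymp k^2$ is not a limit for all divergences. Consider
$$\phi_*(x,y)=\frac{|x-y|^3}{|x-y|+y^{5/4}}.$$
It is convex in $x$, vanishes only at $x=y$, and involves neither $n$ nor $k$. At the scale of the sampling error it is quadratic in light cells and cubic in heavy ones.

Gupta and Price (2022) also combine two powers of the residual, in a Huber statistic for the uniform null. Our use of the curvature of the expected statistic follows Diakonikolas et al. (2018).

**Theorem 6.1.** *For all $n$ and $k$,*
$$\rho_{\phi_*}^2(n,k)\lesssim\frac{\sqrt k}n+\frac{k^2}{n^2}.$$
*Hence the test is minimax rate optimal for $n\ge k^{3/2}$. Its radius is never of larger order than that of a regular homogeneous divergence, and it is of strictly smaller order when $n=\lceil k^a\rceil$ with $1<a<2$.*

*Proof.* We may assume that $n\ge2$ and that $p$ has at least two cells. After multiplication by $n^2$, the statistic is $T=\sum_if_i(N_i-\mu_i)$. Dropping the index of the cell,
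$$f(u)=\frac{|u|^3}{|u|+L},\qquad L=np^{5/4},\qquad f''(u)=2-\frac2{(1+|u|/L)^3}\asymp\min\Big(1,\frac{|u|}L\Big).$$
Put
$$v(\nu)=\nu(1-\nu/n),\qquad\sigma^2=1+v(\mu),\qquad w=\min(1,\sigma/L),\qquad\Delta=\nu-\mu.$$
Then $|v(\nu)-v(\mu)|\le|\Delta|$, $f(\sigma)\le w\sigma^2$ and $f''(u)\le Cw(1+|u|/\sigma)$.

*Step 1: the mean.* Let $M(\nu)=Ef(X_\nu-\mu)$. Differentiating the binomial probabilities gives
$$M'(\nu)=Ef'(X'+U_1-\mu),\qquad M''(\nu)=\Big(1-\frac1n\Big)Ef''(X''+U_1+U_2-\mu).$$
Here $X'$ and $X''$ are binomial with $n-1$ and $n-2$ trials and success probability $\nu/n$. The $U_j$ are uniform on $[0,1]$, and all variables are independent.

Let $W=X''+U_1+U_2-\mu$. Then $\operatorname{Var}W\asymp1+v(\nu)$ and $|EW-\Delta|\le1$. Hence $EW^2\ge c\sigma^2$, and (P1) gives $EW^4\le C(EW^2)^2$. By the Paley–Zygmund inequality, $P(|W|\ge c\sigma)\ge c$. Thus $M''\ge cw$ on $[0,n]$.

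Now take $\nu=\mu$, and let $Y=X'-EX'$ have standard deviation $\sigma_0\in(0,\sigma]$. The variable $X'+U_1-\mu$ differs from $Y$ by at most one, so $|M'(\mu)-Ef'(Y)|\le Cw$. Since $f'$ is odd, (P3) gives
$$|Ef'(Y)|=\Big|\int_0^\infty f''(u)\{P(Y>u)-P(Y<-u)\}\,du\Big|\le\frac{Cw}{\sigma_0}\int_0^\infty\Big(1+\frac u{\sigma_0}\Big)^{-2}du=Cw.$$
So $|M'(\mu)|\le Cw$. By Taylor's theorem there is $C_0$ such that
$$e:=M(\nu)-M(\mu)+C_0w\ge cw\Delta^2. \tag{7}$$

*Step 2: the variance.* The functions $f^\pm$ are convex, and $f^\pm(tu)\le t^3f^\pm(u)$ for $t\ge1$. Therefore, for $0<\zeta<1$,
$$f^\pm(x+y)\le(1-\zeta)^{-2}f^\pm(x)+\zeta^{-2}f(y).$$
Applying this also to the pair $(x+y,-y)$, we obtain for every $\eta>0$
$$|f^\pm(x+y)-f^\pm(x)|\le\eta f(x)+C_\eta f(y). \tag{8}$$

For $0<\zeta<1$ we have $\sqrt{1+v(\nu)}\le\max(\zeta|\Delta|,C_\zeta\sigma)$. So (P1) and the scaling of $f$ give
$$\|f(X_\nu-\nu)\|_2\le Cf\big(\sqrt{1+v(\nu)}\big)\le C\zeta f(\Delta)+C_\zeta w\sigma^2. \tag{9}$$
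In particular, $\|f(X_\mu-\mu)\|_2\le Cw\sigma^2$. Jensen's inequality then gives $f(\Delta)\le M(\nu)\le e+Cw\sigma^2$.

Use (8) with $x=\Delta$ and $y=X_\nu-\nu$, and then (9) with $\zeta$ small. This yields, for every $\eta>0$,
$$\|f^\pm(X_\nu-\mu)-f^\pm(\Delta)\|_2\le\eta e+C_\eta w\sigma^2. \tag{10}$$

*Step 3: summation over the cells.* Put $Q=k+n^{1/2}k^{1/4}$ and $G=\sum e_i$. We have $w_i\sigma_i^2\le2$ if $\mu_i\le1$, and $w_i\sigma_i^2\le\sigma_i^3/L_i\le Cn^{1/2}p_i^{1/4}$ otherwise. Hence $\sum w_i^2\sigma_i^4\le CQ^2$. By (7), (9), (10) and (P2), for every $\eta>0$,
$$E_qT-E_pT\ge G-C_0k,\qquad\operatorname{Var}_pT\le CQ^2,\qquad\operatorname{Var}_qT\le8\eta^2G^2+C_\eta Q^2.$$

At most one cell has $p_i>1/2$, so the other cells carry at least half of $\|q-p\|_1$. For those cells, $1/w_i\le1+Cn^{1/2}p_i^{3/4}$, and these bounds sum to at most $CQ$. By (7) and the Cauchy–Schwarz inequality,
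$$G\ge c\,n^2\|q-p\|_1^2/Q.$$

By Chebyshev's inequality, the critical value $E_pT+C_1Q$ has level $\alpha$ for a suitable $C_1$. If $\|q-p\|_1>C_2Q/n$, then $G\ge cC_2^2Q$. Taking $\eta$ small and then $C_2$ large, the same inequality gives power at least $1-\alpha$. So $\rho_{\phi_*}\le C_2Q/n$, which is the stated bound.

The comparisons follow from (P4), Theorem 3.3 and Corollary 5.1(iii), since $\max(1/2,\,2-a)<1/a$ for $1<a<2$. ∎

## 7. Concluding Remarks

The interior of the $S$-divergence family was introduced for robustness. Our results show that it also gains power, by a factor of up to $\sqrt k$ in sample size, over the LRT, Pearson's test and the $L_2$ test. Within the regular homogeneous class, no divergence improves on this family.

The results concern orders of magnitude at the least favourable null, with exact critical values. They do not rank the tests at a given null, and the contamination term in Theorem 4.3(ii) is sharp for the SDT but is not claimed to be optimal among all tests. We do not know whether some fixed divergence improves on the exponent $3/2$ in Theorem 6.1.

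## Appendix. Standard Facts Used in the Proofs

**(P1) Moments.** If $X$ is binomial or Poisson and $j>0$, then $E|X-EX|^j\le C_j(1+\operatorname{Var}X)^{j/2}$. This follows from Rosenthal's inequality.

**(P2) Variances.** Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, nondecreasing functions of distinct counts are nonpositively correlated. So, if each $f_i^+$ is nondecreasing and each $f_i^-$ is nonincreasing,
$$\operatorname{Var}\sum_i(f_i^++f_i^-)(N_i)\le2\sum_i\{\operatorname{Var}f_i^+(N_i)+\operatorname{Var}f_i^-(N_i)\}.$$

**(P3) Normal approximation.** Let $Y$ be a sum of i.i.d. centred variables $\xi_j$, with $\operatorname{Var}Y=\sigma_0^2>0$. Nagaev (1965) proved that
$$|P(Y\le\sigma_0z)-\Phi(z)|\le C\sigma_0^{-3}(1+|z|)^{-3}\sum_jE|\xi_j|^3.$$
For a centred binomial variable, or a Poisson variable centred at its integer mean, this gives
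$$|P(Y>u)-P(Y<-u)|\le C\sigma_0^{-1}(1+u/\sigma_0)^{-3},\qquad u\ge0.$$

**(P4) The minimax bound** (Paninski, 2008). Every test has $\rho^2\gtrsim\min(1,\sqrt k/n)$. To see this, take the uniform null on $2\ell$ cells, with $\ell=\lfloor k/2\rfloor$. Multiply the two probabilities in each pair of cells by $1+\delta$ and $1-\delta$ in random order, independently over pairs. The likelihood ratio of the mixture has second moment at most $\exp\{n^2\delta^4/(2\ell)\}$. For $\delta^2=c\min(1,\sqrt k/n)$ with $c$ small, the mixture is therefore at total variation distance less than $1-2\alpha$ from the null.
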